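\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cop}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\spanof}{span}
\DeclareMathOperator{\Inv}{Inv}

\title{Shuffles of copulas and a short proof of the properties\\
of the $*$-norm measure of dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a single change of variables, we give a short proof of the theorem of
Ruankong, Santiwipanont and Sumetkijakan that their measure of dependence
$\omega_*$, defined for continuous random variables, satisfies five of
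R\'enyi's seven postulates. The substantial part is that complete dependence
copulas have unit $*$-norm. If $U$ and $V$ are uniform on $[0,1]$ and $V$ is a
function of $U$, then $\lfloor nV\rfloor+U$ carries the same information as
$U$, while its rank is within $1/n$ of $V$. Jensen's inequality then finishes
the proof. We also include a short proof that every copula of unit Sobolev norm
is a Sobolev limit of shuffles of Min.
\end{abstract}

\section{Introduction}

The copula of two continuous random variables is unchanged by strictly
increasing transformations of the variables, but a general Borel bijection can
change it a great deal. R\'enyi \cite{Renyi} asked that a measure of dependence
be unaffected by all such bijections, and that it equal one as soon as one
variable is a function of the other. The measure of Siburg and Stoimenov
\cite{SS10}, which is built from the Sobolev norm of the copula
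\cite{DO,SS08}, has neither property.

Ruankong, Santiwipanont and Sumetkijakan \cite{RSS} obtained both by taking the
supremum of the Sobolev norm over all two-sided shuffles of the copula. This
supremum is the $*$-norm, and the resulting measure is denoted by $\omega_*$.
Their main theorem \cite[Theorem 6.1]{RSS} lists six properties of $\omega_*$
for continuous random variables. Its core is that complete dependence copulas
have $*$-norm one \cite[Theorem 5.4]{RSS}. See Li \cite{Li} for a later
discussion of these results.

The only proof known to us is the original one. It constructs a map of $[0,1]$
that moves a given Borel set to the left, checks that this map preserves
measure, and shows by density points and the Lusin--Souslin theorem that it is
invertible almost everywhere. The map is then applied recursively to the
components of ordinal sums, and one passes to the limit in the partial
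derivatives. Invariance of the $*$-norm is derived there from the density of
shuffles of Min among copulas of unit norm, which rests in turn on a structure
theorem for those copulas and on an approximation theorem for
measure-preserving maps.

We shall prove the full theorem without these steps. Let $U$ and $V$ be uniform
on $[0,1]$, with $V$ a function of $U$, and consider
\[
  \lfloor nV\rfloor+U .
\]
This is a function of $U$, and it is inverted by taking the fractional part.
Its integer part places its rank within $1/n$ of $V$. Thus the inverse is
explicit, preservation of measure is just the probability integral transform,
and no recursion is required. The same argument applies whenever $X$ and $Y$
are continuous and some continuous random variable is a function of each of
them.

The underlying rearrangement is not new. For $n=2$, the rank of
$\lfloor nV\rfloor+U$ is given by the map of \cite[Lemma 5.3]{RSS}, and the
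plan of shuffling a copula toward Min is also from \cite{RSS}. Sorting by the
value of a function and breaking ties by position goes back at least to Ryff
\cite{Ryff}. Adding an \emph{independent} uniform variable to an integer-valued
one is a familiar way to remove atoms; see, e.g., \cite{DL}. The simplification
comes from adding $U$ itself and working with the sum instead of the sorting
map.

Section 2 fixes notation and recalls standard facts. Section 3 reproves the
density theorem of \cite{RSS}; nothing later depends on it. Section 4 contains
two short lemmas. Section 5 shows that complete dependence gives unit $*$-norm,
and the main theorem is stated and proved in Section 6.

\section{Basics of copulas}

We refer to \cite{Nelsen} for background. A \emph{copula} is the joint
distribution function, restricted to $[0,1]^2$, of two random variables that
are uniform on $[0,1]$. We write $\Cop$ for the set of copulas,
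$M(x,y)=\min(x,y)$, $\Pi(x,y)=xy$ and $C^T(x,y)=C(y,x)$.

We say that $Y$ is a \emph{function of} $X$, or is \emph{completely dependent
on} $X$, if $Y=h(X)$ a.s.\ for some Borel function $h$. A random variable $X$
is \emph{continuous} if its distribution function $F_X$ is continuous. In that
case its \emph{rank}
\[
  U_X=F_X(X)
\]
is uniform on $[0,1]$, and the quantile function recovers $X$ from $U_X$ almost
surely. So $X$ and $U_X$ are functions of each other. The copula $C_{X,Y}$ of
continuous $X$ and $Y$ is the joint distribution function of $(U_X,U_Y)$. We
have $C_{X,X}=M$, and $C_{X,Y}=\Pi$ exactly when $X$ and $Y$ are independent.

A copula $C$ is nondecreasing and $1$-Lipschitz in each variable, so
$0\le\partial_1C,\partial_2C\le1$ a.e. If $(U,V)$ has distribution function
$C$, then $\int_0^x\partial_1C(t,y)\,dt=P(U\le x,V\le y)$, and likewise for
$\partial_2C$. Hence, for each $x$ and $y$,
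\begin{equation}\label{eq:cond}
  \partial_1C(U,y)=P(V\le y\mid U),\qquad
  \partial_2C(x,V)=P(U\le x\mid V)\quad\text{a.s.}
\end{equation}

The \emph{$*$-product} is the bilinear operation on $\spanof\Cop$ given by
\[
  A*B(x,y)=\int_0^1\partial_2A(x,t)\,\partial_1B(t,y)\,dt .
\]
Darsow, Nguyen and Olsen \cite{DNO} showed that it is associative, that a
product of copulas is a copula, and that for copulas $A$ and $B$,
\[
  M*A=A*M=A,\qquad \Pi*A=A*\Pi=\Pi,\qquad (A*B)^T=B^T*A^T .
\]
The copulas with a two-sided inverse in $\Cop$ therefore form a group
$\Inv\Cop$, which is closed under transposition.

The \emph{Sobolev norm} $\norm{\cdot}$ on $\spanof\Cop$ comes from the scalar
product
\[
  \langle A,B\rangle=\int_0^1\!\!\int_0^1
  (\partial_1A\,\partial_1B+\partial_2A\,\partial_2B)\,dx\,dy
\]
of \cite{SS08}. Clearly $\norm{A^T}=\norm{A}$. For a copula $C$ we have
$\int_0^1\partial_1C\,dx=y$ and $\int_0^1\partial_2C\,dy=x$. It follows that
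$\langle C,\Pi\rangle=\frac23$ and that
$\norm{C}^2\le\iint(\partial_1C+\partial_2C)=1$, with equality for $C=M$. This
gives the known relations
\begin{equation}\label{eq:norm}
  \norm{C}\le1=\norm{M},\qquad \norm{C-\Pi}^2=\norm{C}^2-\tfrac23 .
\end{equation}

\section{Copulas with unit Sobolev norm}

A \emph{straight shuffle of Min} is a copula $C_{U,\tau(U)}$, where $U$ is
uniform and $\tau$ is a bijection of $[0,1)$ that rearranges finitely many
subintervals by translations. The following result is not needed for the main
theorem, but it too has a short proof. We combine the grid construction of
Mikusi\'nski, Sherwood and Taylor \cite{MST} with the usual passage from weak
to norm convergence in a Hilbert space. For Markov operators this reasoning is
well known; see Brown \cite{Brown} and Eisner
\cite[Lemmas 2.1 and 4.1]{Eisner}.

\begin{thm}[{\cite[Theorem 3.4]{RSS}}]
Every copula $C$ with $\norm{C}=1$ is a limit of straight shuffles of Min in
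the Sobolev norm.
\end{thm}

\begin{proof}
Let $I_i=[\frac{i-1}{n},\frac in)$ for $1\le i\le n$, and let $p_{ij}$ be the
mass that $C$ gives to $I_i\times I_j$. Every row and every column of
$(p_{ij})$ sums to $1/n$. So we can cut each $I_i$ into intervals
$J_{i1},\dots,J_{in}$, and each $I_j$ into intervals $J'_{1j},\dots,J'_{nj}$,
with $J_{ij}$ and $J'_{ij}$ half-open of length $p_{ij}$. Translating each
$J_{ij}$ onto $J'_{ij}$ defines a straight shuffle $S_n$ that also gives mass
$p_{ij}$ to $I_i\times I_j$. Thus $D_n=S_n-C$ vanishes at the grid points, and
$D_n\to0$ uniformly by the Lipschitz property.

The integral of $\partial_1D_n$ over a rectangle $[a,b]\times[c,d]$ is
$\int_c^d(D_n(b,y)-D_n(a,y))\,dy$, which tends to $0$. Since
$|\partial_1D_n|\le1$ and $\partial_1C$ is an $L^1$-limit of step functions,
$\iint\partial_1D_n\,\partial_1C\to0$. The same holds for $\partial_2$, so
$\langle D_n,C\rangle\to0$. As $\norm{S_n}\le1=\norm{C}$,
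\[
  \norm{D_n}^2=\norm{S_n}^2-\norm{C}^2-2\langle D_n,C\rangle
  \le-2\langle D_n,C\rangle\to0. \qedhere
\]
\end{proof}

\section{Shuffles in terms of random variables}

\begin{defn}
A random variable $X'$ is a \emph{recoding} of $X$ if each of $X$ and $X'$ is a
function of the other.
\end{defn}

A recoding of a continuous random variable is continuous, because an atom of
$X'$ would produce an atom of $X$. The first lemma says that recoding the
variables shuffles their copula. It is known from \cite{DNO} and
\cite[Corollary 4.9]{RSS}, and we include the proof.

\begin{lem}\label{lem:recode}
Let $X'$ and $Y'$ be recodings of continuous random variables $X$ and $Y$,
respectively. Then $C_{X',Y'}=S*C_{X,Y}*T$ for some $S,T\in\Inv\Cop$.
\end{lem}

\begin{proof}
For any continuous $X_1,X_2,X_3$ with ranks $U_1,U_2,U_3$, equation
\eqref{eq:cond} gives
\begin{equation}\label{eq:prod}
  C_{X_1,X_2}*C_{X_2,X_3}(x,y)
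  =E\bigl[P(U_1\le x\mid U_2)\,P(U_3\le y\mid U_2)\bigr].
\end{equation}
If $X_1$ or $X_3$ is a function of $X_2$, the corresponding factor is the
indicator of its event, and the expectation is $P(U_1\le x,U_3\le y)$. In that
case $C_{X_1,X_2}*C_{X_2,X_3}=C_{X_1,X_3}$.

Put $S=C_{X',X}$ and $T=C_{Y,Y'}$. The rule just proved gives
$S*S^T=C_{X',X'}=M$ and $S^T*S=C_{X,X}=M$. So $S$ is invertible, and likewise
$T$. It also gives $S*C_{X,Y}*T=C_{X',Y}*T=C_{X',Y'}$.
\end{proof}

\begin{remk}
Let $(U,V)$ have distribution function $D\in\Cop$, and let $\tau$ be a
measure-preserving bijection of $[0,1]$. The $\tau$-shuffle of $D$ in the sense
of Durante, Sarkoci and Sempi \cite{DSS} is $C_{\tau(U),V}$. By the same rule
it equals $C_{\tau(U),U}*D$, where the first factor is the $\tau$-shuffle of
$M$. This is the characterization of shuffles in \cite[Theorem 4.6]{RSS}.
\end{remk}

The second lemma says that close ranks give a copula close to $M$. Related
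estimates for completely dependent pairs appear in \cite{Trutschnig} and
\cite[Lemma 3.3]{RSS}.

\begin{lem}\label{lem:close}
For continuous random variables $X$ and $Y$,
\[
  \norm{C_{X,Y}-M}^2\le 2\,E|U_X-U_Y| .
\]
\end{lem}

\begin{proof}
Write $U=U_X$, $V=U_Y$ and $D=C_{U,V}-M$. Applying \eqref{eq:cond} to $(U,V)$
and to $(U,U)$, we get
$\partial_1D(U,y)=E[\one_{\{V\le y\}}-\one_{\{U\le y\}}\mid U]$. By Jensen's
inequality and Fubini's theorem,
\[
  \int_0^1\!\!\int_0^1(\partial_1D)^2\,dx\,dy
  \le E\int_0^1\bigl(\one_{\{V\le y\}}-\one_{\{U\le y\}}\bigr)^2\,dy
  =E|U-V| .
\]
Exchanging $U$ and $V$ gives the same bound for $\partial_2D$.
\end{proof}

\section{The $*$-norm}

\begin{defn}[\cite{RSS}]
The \emph{$*$-norm} of $A\in\spanof\Cop$ is
\[
  \norm{A}_*=\sup_{S,T\in\Inv\Cop}\norm{S*A*T}.
\]
\end{defn}

This is a supremum of seminorms. By \eqref{eq:norm} it is at most $1$ on
copulas, so it is finite on their span. Taking $S=T=M$ shows that
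$\norm{A}_*\ge\norm{A}$, so it is a norm. Its formal properties, noted in
\cite{RSS}, follow directly from the definition.

\begin{prop}\label{prop:formal}
Let $A\in\spanof\Cop$, $C\in\Cop$ and $S_0,T_0\in\Inv\Cop$. Then
\begin{enumerate}
  \item $\norm{A^T}_*=\norm{A}_*$;
  \item $\norm{S_0*A*T_0}_*=\norm{A}_*$;
  \item $\norm{C-\Pi}_*^2=\norm{C}_*^2-\frac23$.
\end{enumerate}
\end{prop}

\begin{proof}
1.\ Transposition preserves $\norm{\cdot}$, reverses products and permutes
$\Inv\Cop$.

2.\ As $S$ and $T$ run through the group $\Inv\Cop$, so do $S*S_0$ and $T_0*T$.

3.\ We have $S*(C-\Pi)*T=S*C*T-\Pi$. Apply \eqref{eq:norm} to the copula
$S*C*T$ and take the supremum.
\end{proof}

We come to the central step.

\begin{thm}\label{thm:one}
Let $X$ and $Y$ be continuous random variables. If some continuous random
variable $Z$ is both a function of $X$ and a function of $Y$, then
$\norm{C_{X,Y}}_*=1$. In particular, this holds if either of $X$ and $Y$ is
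completely dependent on the other.
\end{thm}

\begin{proof}
Fix $n\ge1$ and put
\[
  K=\lfloor nU_Z\rfloor,\qquad X'=K+U_X,\qquad Y'=K+U_Y .
\]
Since $K$ is a function of $X$, so is $X'$. Conversely, $U_X$ is a.s.\ the
fractional part of $X'$. Hence $X'$ is a recoding of $X$, and likewise $Y'$ is
a recoding of $Y$.

The variable $K$ is uniform on $\{0,\dots,n-1\}$ and $K<X'<K+1$ a.s. Therefore
$F_{X'}(k)=P(K<k)=k/n$ for $k=0,\dots,n$, and monotonicity of $F_{X'}$ gives
\[
  \frac Kn\le U_{X'}\le\frac{K+1}{n}\quad\text{a.s.}
\]
The same bounds hold for $U_{Y'}$, so $|U_{X'}-U_{Y'}|\le1/n$ a.s. By Lemmas
\ref{lem:recode} and \ref{lem:close},
\[
  1\ge\norm{C_{X,Y}}_*\ge\norm{C_{X',Y'}}
  \ge\norm{M}-\norm{C_{X',Y'}-M}\ge1-\sqrt{2/n}.
\]
Let $n\to\infty$. For the last assertion, take $Z=Y$ or $Z=X$.
\end{proof}

\begin{exam}
Let $X$ be uniform on $[0,1]$ and $Z=Y=1-|2X-1|$. Up to endpoints, $K=k$ when
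$X$ lies in $[\frac{k}{2n},\frac{k+1}{2n}]$ or in its mirror image about
$\frac12$. Passing from $X$ to $U_{X'}$ lays these two intervals side by side
in $[\frac kn,\frac{k+1}{n}]$. The tent-shaped graph is thereby turned into $n$
small tents along the diagonal.
\end{exam}

Theorem \ref{thm:one} concerns the implicitly dependent pairs studied in
\cite{Sumet}. It also contains the following result, which is not used in
Section 6.

\begin{cor}[{\cite[Corollary 5.5]{RSS}}]
If a copula $L$ has a left inverse and a copula $R$ has a right inverse in
$\Cop$, then $\norm{L*R}_*=1$.
\end{cor}

\begin{proof}
Choose uniform $X,Z,Y$ with $C_{X,Z}=L$ and $C_{Z,Y}=R$, and with $X$ and $Y$
conditionally independent given $Z$. Then $C_{X,Y}=L*R$ by \eqref{eq:prod}. For
continuous $X_1$ and $X_2$, the copula $C_{X_1,X_2}$ has a left inverse if and
only if $X_2$ is a function of $X_1$ (\cite{DNO}; see also
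\cite[Proposition 3.5]{Li}). Applied to $L$ and $R^T$, this shows that $Z$ is a
function of $X$ and a function of $Y$. Theorem \ref{thm:one} now applies.
\end{proof}

\section{An application: the measure of dependence $\omega_*$}

For continuous random variables $X$ and $Y$, the measure introduced in
\cite{RSS} is
\begin{equation}\label{eq:omega}
  \omega_*(X,Y)=\sqrt3\,\norm{C_{X,Y}-\Pi}_*
  =\bigl(3\norm{C_{X,Y}}_*^2-2\bigr)^{1/2}.
\end{equation}
The two expressions agree by Proposition \ref{prop:formal}(3). We can now prove
the main theorem.

\begin{thm}[{\cite[Theorem 6.1]{RSS}}]
The following hold for all continuous random variables $X$ and $Y$.
\begin{enumerate}
  \item $\omega_*(X,Y)=\omega_*(Y,X)$.
  \item $0\le\omega_*(X,Y)\le1$.
  \item $\omega_*(X,Y)=0$ exactly when $X$ and $Y$ are independent.
  \item $\omega_*(X,Y)=1$ whenever either of $X$ and $Y$ is completely
  dependent on the other.
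  \item $\omega_*(f(X),g(Y))=\omega_*(X,Y)$ for all Borel injections
  $f,g\colon\R\to\R$, and in particular for all Borel bijections.
  \item If $X_n,Y_n$ are continuous and $\norm{C_{X_n,Y_n}-C_{X,Y}}_*\to0$,
  then $\omega_*(X_n,Y_n)\to\omega_*(X,Y)$.
\end{enumerate}
\end{thm}

\begin{proof}
1.\ Use $C_{Y,X}=C_{X,Y}^T$ and Proposition \ref{prop:formal}(1).

2.\ This follows from \eqref{eq:omega} and $\norm{C_{X,Y}}_*\le1$.

3.\ Since $\norm{\cdot}_*$ is a norm, $\omega_*(X,Y)=0$ exactly when
$C_{X,Y}=\Pi$.

4.\ Combine Theorem \ref{thm:one} with \eqref{eq:omega}.

5.\ We check that $f(X)$ is a recoding of $X$. By Lusin's theorem, applied to
the law of $X$, there are compact sets $Q_j$ with $P(X\in Q_j)\to1$ such that
each restriction $f|_{Q_j}$ is continuous. Being injective, it is a
homeomorphism onto the compact set $f(Q_j)$. The function $h$ equal to $f^{-1}$
on $\bigcup_jf(Q_j)$ and to $0$ elsewhere is therefore Borel, and $X=h(f(X))$
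a.s. In the same way $g(Y)$ is a recoding of $Y$. Lemma \ref{lem:recode} and
Proposition \ref{prop:formal}(2) give
$\norm{C_{f(X),g(Y)}}_*=\norm{C_{X,Y}}_*$.

6.\ By the triangle inequality,
$|\omega_*(X_n,Y_n)-\omega_*(X,Y)|\le\sqrt3\,\norm{C_{X_n,Y_n}-C_{X,Y}}_*$.
\end{proof}

Properties 1--5 give five of R\'enyi's seven postulates for continuous random
variables. The other two ask that the measure be defined for all non-constant
random variables, and that it equal the absolute correlation for jointly normal
pairs. They are asserted neither in \cite{RSS} nor here.

\end{document}
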